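\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\half}{\tfrac12}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\risk}{\mc E_Q^{\mathrm{ICR}}}

\title{\textbf{Sequential In-Context Retrieval:\\ Faster Rates and the Minimax Risk under Domain Shift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context retrieval (ICR) labels a query using demonstrations selected from a corpus whose distribution may differ from that of the query. \citet{zhu2026} bounded its excess risk by $\varepsilon+O(n^{-(\beta+1)/2})$, where $n$ is the number of demonstrations, $\varepsilon$ measures posterior drift, and $\beta$ is the margin exponent. We analyze a nearest-neighbor vote that stops retrieving once one label has a sufficient lead. With $n$ demonstrations per query on average, and a large corpus and context window, its excess risk is at most $(1+o(1))\varepsilon$ plus a term of order $n^{-(\beta+1)/(2-\beta)}$ if $\beta<2$, $e^{-\Theta(\sqrt n)}$ if $\beta=2$, and $e^{-\Theta(n)}$ if $\beta>2$. No bound on covariate shift is needed. We prove matching lower bounds for all adaptive retrievers, jointly in the corpus size, the window and the mean context size. They also show that the irreducible bias is exactly $\varepsilon$, which was known only within a factor of two.
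\end{abstract}

\section{Introduction}

In-context learning (ICL) uses a frozen model to label a query from a few labeled demonstrations. In \emph{in-context retrieval} (ICR), these demonstrations are chosen for each query from a large corpus. The corpus is cheap to store but the context is expensive to process, so the basic statistical question is how much accuracy a given number of demonstrations can buy.

\citet{zhu2026} posed this question as one of domain adaptation. A corpus of size $m$ comes from a source $P$, the query comes from a target $Q$, and source labels may be unreliable on a set of target mass $\varepsilon$. Their main theorem bounds the excess risk of a majority vote over the $n$ nearest demonstrations by $\varepsilon+O(n^{-(\beta+1)/2})$ when $m$ is large. Their lower bound is $\varepsilon/2$, and does not involve $m$ or $n$.

A vote of fixed size spends the same effort on every query, although most queries are settled by a few demonstrations. We therefore distinguish the \emph{window} $N$, which no context may exceed, from the \emph{budget} $n$, which limits the mean context size. Fixed-size ICR is the case $N=n$.

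Our analysis gives three conclusions. First, the \emph{benefit of stopping}: without drift, a sequential vote has a strictly faster rate in $n$ for every $\beta>0$, and the rate is superpolynomial once $\beta\ge2$. Even when $N=n$, it improves the earlier bound, because it needs no assumption on covariate shift and remains accurate when $n$ is comparable to $m$. Second, the \emph{two costs of drift}: the bias is exactly $\varepsilon$, and drift also uses up the budget, which adds a term $(\varepsilon/n)^{(\beta+1)/2}$. Third, \emph{optimality}: in the parameter range of Theorem~\ref{thm:minimax}, no combination of retriever and predictor can improve any of these terms beyond constants.

\section{Related work}

\paragraph{In-context retrieval.}
\citet{li2024} and \citet{guo2025} analyze retrieved demonstrations in Gaussian linear regression. The nonparametric framework and the distribution class used here are due to \citet{zhu2026}. In all three papers the context size is the same for every query.

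\paragraph{Adaptive nearest neighbors.}
Ending a neighbor search early is an established idea. \citet{ougiaroglou2007} propose early-termination criteria, and \citet{noh2012} derive criteria from sequential probability ratio tests. \citet{balsubramani2019} grow a ball until its label imbalance is significant, and prove pointwise guarantees in terms of the sample size. Our subject is the optimal trade-off between risk and the mean number of neighbors read.

\paragraph{Sequential testing and adaptive sampling.}
Our threshold, of order $\sqrt{\log(K/k)/k}$ after $k$ observations, has the form used by \citet{lai1988} to test the sign of a parameter. Adaptive sampling reduces a mean sample size from $K$ to $\sqrt K$ in nested simulation, under a condition corresponding to $\beta=1$ \citep{broadie2011,giles2019}. For majority votes over answers of a language model, \citet{feng2026} compute the best allocation when the margins are known, under a surrogate error model. Their polynomial rate is the analogue of ours for $0<\beta<2$. The exponent $(\beta+1)/(2-\beta)$ also arises by formally setting the dimension to zero in nonparametric active learning rates \citep{locatelli2017}. In our setting the margins are unknown, the votes become biased as more are taken from a finite corpus, and some queries receive unreliable labels.

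\section{A statistical framework for sequential in-context retrieval}

\subsection{ICR as domain adaptation}

Let $\mc X\subseteq\mathbb R^d$ carry a separable metric $\rho$, with closed balls $B(x,r)$ and open balls $B^o(x,r)$. For a distribution $D$ on $\mc X\times\{0,1\}$, write $D_X$ for its marginal, $\Omega_D$ for the support of $D_X$, and $\eta_D(x)$ for a fixed version of $D(Y=1\mid X=x)$. The Bayes classifier is $f_D^*=\ind{\eta_D\ge\half}$, and $\eta_D(S)$ denotes the $D_X$-average of $\eta_D$ over a set $S$.

The corpus $\mc D_m=\{(X_i,Y_i)\}_{i=1}^m$ is an i.i.d.\ sample from $P$, and the query $X_q\sim Q_X$ is independent of it. Put $\Delta(x):=|\eta_Q(x)-\half|$. A rule that predicts $\hat f(x)$ at $x$ has expected excess risk
\[
\risk(\hat f)=\E\bigl[2\Delta(X_q)\ind{\hat f(X_q)\ne f_Q^*(X_q)}\bigr].
\]

\subsection{ICR with a context budget}

\begin{definition}[Sequential ICR rule]
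A sequential ICR rule $\hat f$ is given the query $x$, all corpus features $X_1,\dots,X_m$, and an independent random seed. At each step it either adds a new corpus example to the context and sees its label, or stops and predicts. Every decision may depend measurably on everything seen so far. The final context size is denoted $T(x)$, and the mean context size is $\mc N_Q(\hat f):=\E\,T(X_q)$.
\end{definition}

Any retriever that ranks examples by their features, followed by any frozen model, is such a rule. We count every label that is read. Otherwise the retriever could classify the query itself and pass on a single demonstration carrying the answer.

For a class $\mc P$ of pairs $(P,Q)$, integers $m,N\ge1$ and a real number $n>0$, the minimax risk is
\[
\mc E^*(m,N,n):=\inf\Bigl\{\sup_{\mc P}\risk(\hat f):\ T\le N\text{ always},\ \ \sup_{\mc P}\mc N_Q(\hat f)\le n\Bigr\}.
\]

\subsection{Connections to prior ICR and domain adaptation theory}

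Following the notion of relative signal strength (RSS) of \citet{zhu2024}, the high-RSS region is
\[
\mc A_\kappa:=\Bigl\{x\in\Omega_P\cap\Omega_Q:\ \eta_Q(x)=\half\ \text{ or }\ \frac{\eta_P(x)-1/2}{\eta_Q(x)-1/2}\ge\kappa\Bigr\}.
\]

\begin{definition}[Distribution class]
Fix $\varepsilon\in[0,1]$, $\lambda\in[1,\infty]$, $\beta\ge0$ and $\kappa,\alpha_P,L_P,C_\beta>0$. The class $\mc P$ consists of the pairs $(P,Q)$ that satisfy:
\begin{itemize}
\item[(A1)] Posterior drift: $Q_X(\mc A_\kappa)\ge1-\varepsilon$.
\item[(A2)] Target margin: $Q_X(\Delta<t)\le C_\beta t^\beta$ for all $t>0$.
\item[(A3)] $(\alpha_P,L_P)$-smoothness: $|\eta_P(B(x,r))-\eta_P(x)|\le L_PP_X(B^o(x,r))^{\alpha_P}$ for all $x\in\Omega_P$, $r>0$.
\item[(A4)] Covariate shift: $Q_X\ll P_X$ and $\lambda^{-1}\le dQ_X/dP_X\le\lambda$, $P_X$-a.e.\ on $\Omega_Q$.
\end{itemize}
The value $\lambda=\infty$ means that (A4) is omitted.
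\end{definition}

\paragraph{\citet{zhu2026}.}
For finite $\lambda$, these are the hypotheses of the ICR part of their Theorem~1, in the full form stated in their Appendix~B.4. It says that, for $n\ge n_0(\beta,C_\beta,\kappa,\lambda)$ and $m\ge2n$, the vote over $n$ nearest neighbors has excess risk at most
\begin{equation}\label{eq:old}
\varepsilon+\frac{3C_\beta\lambda^2}{\kappa^{\beta+1}}
\max\Bigl\{2L_P\Bigl(\frac{2n}m\Bigr)^{\alpha_P},\sqrt{\frac{8(\beta+2)}n}\Bigr\}^{\beta+1}.
\end{equation}
The ICL part of their theorem is the classical nearest-neighbor rate for an $(\alpha,L)$-smooth $\eta_Q$. We leave that part unchanged.

\paragraph{Relation to domain adaptation theory.}
Rates of the form $m^{-\alpha_P(\beta+1)/(2\alpha_P+1)}$ are classical when every label may be read \citep{audibert2007,chaudhuri2014}, and have counterparts under posterior drift \citep{cai2021,fan2025}. \citet{zhu2024} observed that the gap between $\varepsilon/2$ and $\varepsilon$ arises because their lower bound reveals the unreliable region to the learner. We close the gap by placing this region at random.

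\section{Performance guarantee for sequential in-context retrieval}

We first bound the risk and the mean context size of one rule. We then tune its horizon and show that the result is minimax optimal.

\subsection{Finite sample analysis of the stopped vote}

Let $Y_{(j)}(x)$ be the label of the $j$-th nearest corpus point to $x$, with ties broken by index. Fix an integer horizon $1\le K\le m$ and constants $s\in(0,\frac14]$ and $\theta>(\beta+1)/2$. Define the vote, the threshold and the set of checkpoints by
\[
Z_k(x):=\frac1k\sum_{j=1}^kY_{(j)}(x)-\half,\qquad
b_k:=\sqrt{\frac{\theta\log(K/k)}{2k}},\qquad
\mc K:=\bigl\{\lceil K(1+s)^{-j}\rceil:j=0,1,\dots\bigr\}.
\]
The \textbf{stopped vote} is
\[
T(x):=\min\{k\in\mc K:|Z_k(x)|\ge b_k\},\qquad \hat f_K(x):=\ind{Z_{T(x)}(x)\ge0}.
\]
It stops by time $K$, since $b_K=0$. Its behavior is described by
\begin{equation}\label{eq:delta}
\delta:=\min_{k\in\{1,\dots,K\}}\max\Bigl\{L_P\Bigl(\frac km\Bigr)^{\alpha_P},\sqrt{\frac{\log(eK/k)}k}\Bigr\}\ \ge K^{-1/2},
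\qquad A:=\frac{\theta(1+s)}{2(1-2s)^2}.
\end{equation}

\begin{lemma}[Pointwise error and context size]\label{lem:point}
Assume (A3). Let $x\in\Omega_P$ and $\gamma:=|\eta_P(x)-\half|>0$. For some $C=C(\alpha_P,\theta,s)$,
\begin{align}
\PP\bigl(\hat f_K(x)\ne f_P^*(x)\bigr)&\le C(\delta/\gamma)^{2\theta},\label{eq:perr}\\
\E\,T(x)&\le\frac{A\log(K\gamma^2)+C}{\gamma^2}+CK(\delta/\gamma)^{2\theta}\qquad\text{if }\gamma\ge\delta.\label{eq:pcost}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:point}. The lemma holds at every point of $\Omega_P$, so it can be integrated directly against $Q_X$. This is why no density ratio appears below.

\begin{theorem}[Excess risk and mean context size]\label{thm:upper}
Assume (A1)--(A3), and put $\Lambda:=\log(e+\kappa^2K)$. For all $1\le K\le m$,
\begin{align}
\risk(\hat f_K)&\le\varepsilon+C(\delta/\kappa)^{\beta+1},\label{eq:risk}\\
\mc N_Q(\hat f_K)&\le\varepsilon K+CK(\delta/\kappa)^\beta+\frac1{\kappa^2}
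\begin{cases}0,&\beta<2,\\ \half AC_\beta\Lambda^2+C\Lambda,&\beta=2,\\ C\Lambda,&\beta>2.\end{cases}\label{eq:cost}
\end{align}
Here $C=C(\alpha_P,\beta,C_\beta,\theta,s)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Up to a logarithm, a reliable query costs at most about $\min\{K,(\kappa\Delta)^{-2}\}$ demonstrations. Condition (A2) forces $\Delta^{-2}$ to be integrable exactly when $\beta>2$, which explains the three cases.

\subsection{The minimax risk}

For $c,z>0$, let
\[
\psi_c(z):=\begin{cases}z^{-(\beta+1)/(2-\beta)},&\beta<2,\\ e^{-c\sqrt z},&\beta=2,\\ e^{-cz},&\beta>2,\end{cases}
\]
and define the rate
\[
r_c(m,N,n):=\min\Bigl\{1,\ \ \kappa^{-(\beta+1)}\max\Bigl\{m^{-\frac{\alpha_P}{2\alpha_P+1}},\frac1{\sqrt N},\sqrt{\frac\varepsilon n}\Bigr\}^{\beta+1}+\psi_c(\kappa^2n)\Bigr\}.
\]

\begin{theorem}[Minimax excess risk of ICR]\label{thm:minimax}
Let $\kappa\in(0,1]$. The following hold for all $m,N,n$.
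\begin{enumerate}
\item[(i)] For every $\varepsilon\in[0,1]$ and $\lambda\in[1,\infty]$,
\[
\mc E^*(m,N,n)\le\varepsilon+C\,r_{c_1}(m,N,n).
\]
\item[(ii)] Let $\mc X=\mathbb R^d$, $d\ge2$, with the Euclidean metric. Let $\lambda>1$ and $\omega:=\min\{\frac15,\frac13(1-\lambda^{-1})\}$. If $\varepsilon\le\omega$, $L_P\ge\omega^{-\alpha_P}$ and $C_\beta\ge8^\beta$, then
\[
\mc E^*(m,N,n)\ge\varepsilon+c\,r_{c_2}(m,N,n).
\]
When $\beta\ne2$ or $N=n$, this remains true if $\mc P$ is restricted to pairs with $(\alpha,L)$-smooth $\eta_Q$, for any $\alpha>0$ and $L\ge\omega^{-\alpha}$.
\end{enumerate}
The positive constants $C,c_1$ depend only on $(\alpha_P,L_P,\beta,C_\beta)$, and $c,c_2$ only on these and $\omega$. If $\beta=2$, any positive $c_1<\sqrt{6/C_\beta}<c_2$ may be used, with $C,c$ depending on the choice.
\end{theorem}

This is our main theorem; the two parts are proved in Appendices~\ref{app:tune} and~\ref{app:lower}. The stopped vote attains (i), except in a range where $r_{c_1}$ is bounded below and a constant classifier suffices.

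\paragraph{Comparison with the earlier ICR bound.}
We spell out four special cases. Statements of optimality refer to the setting of part (ii).

\begin{itemize}
\item \textbf{Fixed context size} ($N=n\le m$). With $K=n$, the stopped vote is a function of the $n$ nearest demonstrations, so it is a retrieval-based learner in the sense of \citet{zhu2026}. Taking $k=n$ in \eqref{eq:delta} recovers \eqref{eq:old} up to the constant, without the factor $\lambda^2$ and without the conditions $n\ge n_0$ and $m\ge2n$. Taking $k=\min\{n,\lceil(m^{2\alpha_P}\log(em))^{1/(2\alpha_P+1)}\rceil\}$ gives
\[
\risk(\hat f_n)\le\varepsilon+\frac C{\kappa^{\beta+1}}\max\Bigl\{\frac1{\sqrt n},\Bigl(\frac{\log(em)}m\Bigr)^{\frac{\alpha_P}{2\alpha_P+1}}\Bigr\}^{\beta+1},
\]
where $C$ now also depends on $L_P$. The rule itself uses neither $\alpha_P$ nor $L_P$. For $m=2n$ this remainder tends to zero, while the one in \eqref{eq:old} does not. By Theorem~\ref{thm:minimax}, the bound is optimal apart from the logarithm, which a tuned horizon removes.

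\item \textbf{No unreliable region} ($\varepsilon=0$, with $\kappa$ fixed and $m,N$ large enough). For $\beta=1$, the rate improves from $n^{-1}$ to $n^{-2}$. For $\beta=2$, it improves from $n^{-3/2}$ to
\[
\mc E^*=\exp\Bigl(-(1+o(1))\,\kappa\sqrt{6n/C_\beta}\Bigr).
\]
For $\beta>2$, it is exponential in $n$.

\item \textbf{Full use of the corpus} ($\varepsilon=0$, with $\kappa$ fixed). To reach the corpus-limited rate $m^{-\alpha_P(\beta+1)/(2\alpha_P+1)}$, a fixed context must have size of order $m^{2\alpha_P/(2\alpha_P+1)}$. With $N=m$, the necessary and sufficient mean size has order $m^{(2-\beta)\alpha_P/(2\alpha_P+1)}$, $\log^2m$ or $\log m$, according as $\beta<2$, $\beta=2$ or $\beta>2$.

\item \textbf{Posterior drift} ($\varepsilon>0$, with $m,N$ large enough). Let $z=\kappa^2n\ge1$ and $t=\sqrt{\varepsilon/z}$. Either $t^\beta\le zt^2=\varepsilon$, or $\beta<2$ and $t^{\beta+1}\le\psi_{c_1}(z)$. Hence
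\[
\mc E^*\le\bigl(1+C\sqrt{\varepsilon/z}\bigr)\varepsilon+C\psi_{c_1}(z).
\]
The term $(\varepsilon/z)^{(\beta+1)/2}$ in the theorem is nevertheless unavoidable, since unreliable queries can resemble near-ties and use the whole horizon. For fixed $\varepsilon$ and $\beta>0$, a large budget $n$ is therefore worth a fixed context of order $n/\varepsilon$.
\end{itemize}

\subsection{Several classes}

The theory of \citet{zhu2026} is binary, whereas their language experiment has five labels. Our upper bounds extend to $J$ labels. Write $\eta_D^j(x)=D(Y=j\mid X=x)$ and $\gamma_D^j:=\half(\max_i\eta_D^i-\eta_D^j)$, and let $\Delta$ be the second smallest of $\gamma_Q^1,\dots,\gamma_Q^J$. Following \citet{zhu2024}, let $\mc A_\kappa$ consist of the $x\in\Omega_P\cap\Omega_Q$ with $\gamma_P^j(x)\ge\kappa\gamma_Q^j(x)$ for all $j$. In the stopped vote, replace $|Z_k|$ by half the difference between the two largest label frequencies, and predict a most frequent label.

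\begin{proposition}[Multiclass ICR]\label{prop:multi}
Assume (A1) and (A2) with these definitions, and (A3) for each $\eta_P^j$. Then Theorem~\ref{thm:upper} holds with $\delta$ replaced by $\max\{L_P(K/m)^{\alpha_P},K^{-1/2}\}$, and Theorem~\ref{thm:minimax}(i) holds as stated. The unspecified constants may also depend on $J$.
\end{proposition}

The proof is in Appendix~\ref{app:multi}.

\section{Conclusions \& Limitations}

We determined the minimax risk of ICR in terms of the corpus, the window and the mean context size. A vote of fixed size has the best rate in $n$ that a hard limit of $n$ demonstrations allows. Under a limit on the mean, stopping early gives faster rates, with a transition at $\beta=2$.

The faster rates require long contexts for a small fraction of queries, and a correspondingly large corpus. Tuning the horizon to a given budget uses the class parameters. The lower bound requires the parameter restrictions of Theorem~\ref{thm:minimax}(ii); in particular, it does not cover $\lambda=1$. For $\beta>2$ we have not found the constant in the exponent. We report no experiments, and we do not show that a pretrained model implements the stopped vote.

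\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Concentration of nearest neighbor votes}

The following lemma uses the conditioning argument of \citet{chaudhuri2014}. We include a proof because we need one exceptional event that serves many values of $k$.

Fix $x\in\Omega_P$. Attach independent uniform variables $U_i\in[0,1]$ to the corpus, and order it lexicographically by the keys $(\rho(x,X_i),U_i)$. The ordered labels have the same joint law as when ties are broken by index, because re-indexing the corpus by increasing $U_i$ leaves it i.i.d. We may therefore use this order in all calculations at $x$.

\begin{lemma}\label{lem:conc}
Assume (A3) and put $g:=\eta_P(x)-\half$. There are random variables $V_1\le\dots\le V_m$ such that, for $1\le k\le m$, $p>0$, $t\ge0$ and either sign,
\[
\PP\bigl(\pm(Z_k(x)-g)\ge L_Pp^{\alpha_P}+t,\ V_k\le p\bigr)\le e^{-2kt^2}.
\]
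Moreover, $\PP(V_k>p)\le e^{-mp/8}$ whenever $mp\ge2k$.
\end{lemma}

\begin{proof}
Map the key $(r,u)$ to $(1-u)P_X(B^o(x,r))+uP_X(B(x,r))$. This map is nondecreasing, and it sends the corpus keys to i.i.d.\ uniform variables. For $k<m$ let $V_k$ be the $(k+1)$-th smallest of them, and let $V_m=1$.

Let $k<m$ and condition on the key $(r,u)$ of the $(k+1)$-th neighbor. The preceding $k$ points, listed in random order, are i.i.d.\ draws conditioned on having a smaller key. If $r>0$, their label mean is a convex combination of $\eta_P(B(x,r))$ and $\eta_P(B^o(x,r))$. By (A3), both are within $L_PP_X(B^o(x,r))^{\alpha_P}\le L_PV_k^{\alpha_P}$ of $\eta_P(x)$; for the open ball, let the radius increase to $r$. If $r=0$, the mean is $\eta_P(x)$. For $k=m$, the same bound on the mean follows by letting $r\to\infty$. Hoeffding's inequality gives the first claim.

The second claim is trivial for $p\ge1$. Otherwise, $\PP(V_k>p)=\PP(\mathrm{Bin}(m,p)\le k)\le e^{-mp/8}$ by the Chernoff bound.
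\end{proof}

The proof is unchanged if $Y-\half$ is replaced by any function of the label with values in $[-\half,\half]$ whose conditional mean is $(\alpha_P,L_P)$-smooth.

\section{Proofs}

The constants $C$ and $c$ may change from line to line. They depend only on the parameters allowed in the statement being proved.

\subsection{Proof of Lemma~\ref{lem:point} (pointwise error and context size)}\label{app:point}

\textbf{Step 1: The checkpoints.}
The set $\mc K$ contains $1$ and $K$. The successor $k^+$ of a checkpoint $k<K$ satisfies $k^+\le(1+s)k+1\le3k$. A checkpoint in $[2^i,2^{i+1})$, $i\ge1$, is the ceiling of a number $K(1+s)^{-j}\in[2^{i-1},2^{i+1})$. Each dyadic interval therefore contains at most $C$ checkpoints. Summing over these intervals gives, for fixed $a,a'>0$,
\begin{equation}\label{eq:grid}
\sum_{k\in\mc K}k^ae^{-a'k\gamma^2}\le C(a,a',s)\,\gamma^{-2a}.
\end{equation}

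\textbf{Step 2: Localization.}
We may assume $\gamma/\delta\ge\max\{6^{\alpha_P}/s,\sqrt{2\theta}\}$. Otherwise both claims follow, for large $C$, from the trivial bounds $1$ and $K$.

Let $k^\circ$ attain the minimum in \eqref{eq:delta}, and let $k_0$ be the smallest checkpoint with $k_0\ge k^\circ$. Then
\[
\delta^{-2}\le k^\circ\le k_0\le3k^\circ,\qquad b_{k_0}\le\sqrt{\theta/2}\,\delta\le\gamma/2\le(1-2s)\gamma.
\]
Define $p$ by $L_Pp^{\alpha_P}=s\gamma$. Since $L_P(k^\circ/m)^{\alpha_P}\le\delta$, we have $mp\ge k^\circ(s\gamma/\delta)^{1/\alpha_P}\ge2k_0$. By Lemma~\ref{lem:conc}, the event $F:=\{V_{k_0}\le p\}$ satisfies
\begin{equation}\label{eq:F}
\PP(F^c)\le\exp\bigl(-\tfrac18(s\gamma/\delta)^{1/\alpha_P}\bigr)\le C(\delta/\gamma)^{2\theta}.
\end{equation}
On $F$ we have $V_k\le p$ for all $k\le k_0$.

Let $\sigma$ be the sign of $\eta_P(x)-\half$. At a checkpoint $k$, the event $T>k$ implies $\sigma Z_k<b_k$. Lemma~\ref{lem:conc} with $t=s\gamma$ thus gives
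\begin{equation}\label{eq:late}
\PP(T>k,\,F)\le e^{-2s^2k\gamma^2}\qquad\text{if }k\in\mc K,\ k\le k_0,\ b_k\le(1-2s)\gamma.
\end{equation}
Taking $k=k_0$, and using $k_0\ge\delta^{-2}$ and \eqref{eq:F}, we obtain
\begin{equation}\label{eq:exc}
\PP\bigl(F^c\cup\{T>k_0\}\bigr)\le C(\delta/\gamma)^{2\theta}.
\end{equation}

\textbf{Step 3: Wrong stops.}
Stopping at $k$ with a label other than $f_P^*(x)$ implies $\sigma Z_k\le-b_k$. For $k\le k_0$, Lemma~\ref{lem:conc} and $2(1-s)^2\ge1$ give
\[
\PP(\sigma Z_k\le-b_k,\,F)\le e^{-2k(b_k+(1-s)\gamma)^2}\le(k/K)^\theta e^{-k\gamma^2}.
\]
By \eqref{eq:grid}, the sum over checkpoints $k\le k_0$ is at most $C(K\gamma^2)^{-\theta}\le C(\delta/\gamma)^{2\theta}$. Adding \eqref{eq:exc} proves \eqref{eq:perr}.

\textbf{Step 4: Context size.}
Note that $K\gamma^2\ge1$, and put
\[
y:=\frac1{\gamma^2}\Bigl(1+\frac{\theta\log(K\gamma^2)}{2(1-2s)^2}\Bigr).
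\]
A checkpoint $k\ge y$ has $\log(K/k)\le\log(K\gamma^2)$, and hence $b_k\le(1-2s)\gamma$. By considering the checkpoint that precedes $T$, if there is one, we see that
\[
T\le(1+s)y+1+\sum_{k\in\mc K,\ y\le k<k_0}3k\,\ind{T>k,\,F}+K\,\ind{F^c\text{ or }T>k_0}.
\]
The sum has expectation at most $C\gamma^{-2}$, by \eqref{eq:late} and \eqref{eq:grid}. The last term is controlled by \eqref{eq:exc}. Finally, $(1+s)y+1\le(A\log(K\gamma^2)+3)/\gamma^2$. This proves \eqref{eq:pcost}.\qed

\subsection{Proof of Theorem~\ref{thm:upper} (excess risk and mean context size)}\label{app:upper}

Put $\xi:=\delta/\kappa$ and $u:=1/(\kappa\sqrt K)\le\xi$. For $q>\beta$, Fubini's theorem and (A2) give
\begin{equation}\label{eq:int}
\int\min\{1,(\xi/\Delta)^q\}\,dQ_X=\int_\xi^\infty Q_X(\Delta<t)\,\frac{q\xi^q}{t^{q+1}}\,dt\le\frac{qC_\beta}{q-\beta}\,\xi^\beta.
\end{equation}
If $x\in\mc A_\kappa$ and $\Delta(x)>0$, then $x\in\Omega_P$, the two Bayes classifiers agree at $x$, and $|\eta_P(x)-\half|\ge\kappa\Delta(x)$.

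\textbf{Step 1: Excess risk.}
The complement of $\mc A_\kappa$ contributes at most $\varepsilon$. By \eqref{eq:perr}, the expected excess risk at a point of $\mc A_\kappa$ is at most
\[
2\Delta\min\{1,C(\xi/\Delta)^{2\theta}\}\le C\xi\min\{1,(\xi/\Delta)^{2\theta-1}\}.
\]
Applying \eqref{eq:int} with $q=2\theta-1>\beta$ proves \eqref{eq:risk}.

\textbf{Step 2: A monotone bound on the context size.}
If $u\ge\frac14$, then $T\le K\le4^\beta K\xi^\beta$ and \eqref{eq:cost} holds. So assume $u<\frac14$. Let $C'\ge A$ be at least the constant in \eqref{eq:pcost}, and define
\[
h(t):=\frac{2A\log(t/u)+C'}{\kappa^2t^2}\quad(t\ge u),\qquad h(t):=h(u)\quad(0\le t<u).
\]
For $t>u$ we have $-h'(t)=\kappa^{-2}t^{-3}(4A\log(t/u)+2C'-2A)\ge0$. For $x\in\mc A_\kappa$, use \eqref{eq:pcost} if $\Delta(x)\ge\xi$ and $T\le K$ otherwise. This gives
\[
\E\,T(x)\le h(\Delta(x))+CK\min\{1,(\xi/\Delta(x))^{2\theta}\}.
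\]
Outside $\mc A_\kappa$ use $T\le K$. By \eqref{eq:int},
\[
\mc N_Q(\hat f_K)\le\varepsilon K+CK\xi^\beta+\int h(\Delta)\,dQ_X.
\]

\textbf{Step 3: The three regimes.}
Since $\Delta\le1$, we have $\int h(\Delta)\,dQ_X=h(1)-\int_u^1Q_X(\Delta<t)h'(t)\,dt$. Therefore
\[
\kappa^2\int h(\Delta)\,dQ_X\le2A\log(1/u)+C+C_\beta\int_u^1t^{\beta-3}\bigl(4A\log(t/u)+C\bigr)\,dt.
\]
If $\beta<2$, the substitution $t=ut'$ bounds the right side by $Cu^{\beta-2}=C\kappa^2Ku^\beta\le C\kappa^2K\xi^\beta$. For the other cases, note that $2\log(1/u)\le\Lambda$ and $\Lambda\ge1$. If $\beta=2$, the right side is at most $2AC_\beta\log^2(1/u)+C\Lambda\le\half AC_\beta\Lambda^2+C\Lambda$. If $\beta>2$, it is at most $C\Lambda$. This proves \eqref{eq:cost}.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}(i) (upper bound)}\label{app:tune}

\textbf{Step 1: The horizon.}
Put $z:=\kappa^2n$ and $\theta:=(\beta+1)/2+s$. For a constant $c_0>0$ chosen below, let $W$ equal $c_0z^{2/(2-\beta)}$, $e^{c_0\sqrt z}$ or $e^{c_0z}$, according as $\beta<2$, $\beta=2$ or $\beta>2$. Define
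\[
K_0:=\min\bigl\{m^{2\alpha_P/(2\alpha_P+1)},\ N,\ sn/\varepsilon,\ W/\kappa^2\bigr\},\qquad c_1:=c_0(\beta+1)/2,
\]
where $sn/0=\infty$. Then $\min\{1,(\kappa^2K_0)^{-(\beta+1)/2}\}\le Cr_{c_1}$.

Let $z_0$ be a large constant. If $z<z_0$ or $\kappa^2K_0<2$, then $r_{c_1}$ is bounded below by a positive constant, and a constant classifier with $T=0$ proves the claim. Otherwise take $K:=\lfloor K_0\rfloor$. Then $K\le\min\{m,N\}$, $K\ge K_0/2$ and $1\le\kappa^2K\le W$. Since $(K/m)^{\alpha_P}\le K^{-1/2}$, the choice $k=K$ in \eqref{eq:delta} gives $\delta\le\max\{1,L_P\}K^{-1/2}$. By \eqref{eq:risk}, the excess risk is at most $\varepsilon+Cr_{c_1}$.

\textbf{Step 2: The budget.}
We must show that $\kappa^2\mc N_Q(\hat f_K)\le z$. After multiplication by $\kappa^2$, the first two terms of \eqref{eq:cost} are at most $sz+C(\kappa^2K)^{1-\beta/2}$. Also $\Lambda\le\log W+2$. Hence, with $C$ independent of $c_0$,
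\[
\kappa^2\mc N_Q(\hat f_K)\le sz+\begin{cases}Cc_0^{1-\beta/2}z,&\beta<2,\\ \half AC_\beta c_0^2z+C(1+c_0\sqrt z),&\beta=2,\\ C(1+c_0z),&\beta>2.\end{cases}
\]
For $\beta\ne2$, take $s=\frac14$, then $c_0$ small, then $z_0$ large. For $\beta=2$, any $c_0$ with $c_0^2<2(1-s)/(AC_\beta)$ works when $z_0$ is large. As $s\downarrow0$ we have $A\to\frac34$, so $c_1=\frac32c_0$ can be any positive number below $\sqrt{6/C_\beta}$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}(ii) (lower bound)}\label{app:lower}

Fix a rule with $T\le N$ and $\sup_{\mc P}\mc N_Q\le n$, and write its worst-case excess risk as $\varepsilon+\zeta$. Put $z=\kappa^2n$. The rate $r_{c_2}$ involves four terms, for the corpus, the window, the drift and the budget. It suffices to bound $\zeta$ below by a constant times each of them, truncated at $1$.

The behavior of the rule at a given query depends on $P$ but not on $Q$. We can therefore pair one source with several targets, using some to constrain the context size and others to force errors.

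\textbf{Step 1: The sources.}
Work in a coordinate plane of $\mathbb R^d$. For an integer $M\ge1$ and $1\le j\le M$, let
\[
H_j:=\{0\}\times\Bigl[\frac{j-1}M,\frac{j-1}M+\frac1{3M}\Bigr],\quad x_\pm:=(\pm2,0),\quad G_0:=[10,11]\times\{0\},\quad G_1:=[13,14]\times\{0\},
\]
and put $H:=\bigcup_jH_j$. The marginal $P_X$ is uniform on each segment. It gives mass $\omega/M$ to each cell $H_j$, mass $\omega$ to each $G_b$, and mass $(1-3\omega)/2\ge\omega$ to each of $x_\pm$.

Call $v\in\mathbb R^M$ \emph{admissible} if $0<|v_j|\le\frac18\min\{1,M^{-\alpha_P}/\kappa\}$ for all $j$. The source $P^v$ has
\[
\eta_P=\half+\kappa v_j\text{ on }H_j,\qquad \eta_P(x_\pm)=\half\pm\half,\qquad \eta_P=b\text{ on }G_b.
\]
To check (A3), take a ball centered at $x\in\Omega_P$ on which $\eta_P$ is not constant. If it meets $\Omega_P$ only within $H$, then the open ball contains the cell of $x$, and the deviation in (A3) is at most $M^{-\alpha_P}/4\le L_P(\omega/M)^{\alpha_P}$. Otherwise, the open ball contains whichever of $H,\{x_+\},\{x_-\},G_0,G_1$ contains $x$. It then has mass at least $\omega$, and the deviation is at most $1\le L_P\omega^{\alpha_P}$.

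\textbf{Step 2: The targets.}
Given an admissible $v$, call $w\in[0,\omega/M]^M$ \emph{feasible} if
\[
\sum_{j:\,|v_j|<t}w_j\le C_\beta t^\beta\qquad\text{for all }t>0.
\]
Draw $b$ uniformly from $\{0,1\}$. Viewing each segment as a circle, draw closed arcs $S_j\subseteq H_j$ and $G'\subseteq G_{1-b}$ at uniformly random positions, with $P_X(S_j)=w_j$ and $P_X(G')=\varepsilon$. Arcs of mass zero are taken to be empty.

Let $Q_X$ equal $P_X$ on $G_b\cup G'\cup\bigcup_jS_j$, and divide its remaining mass equally between $x_+$ and $x_-$. Let $\bar v$ be $v_j$ for the first $j$ with $w_j>0$, or $0$ if there is none. Set
\[
\eta_Q=\half+v_j\text{ on }S_j,\qquad \eta_Q(x_\pm)=\half+\bar v\pm\tfrac14,\qquad \eta_Q=b\text{ on }G_b\cup G'.
\]
Then $(P^v,Q)\in\mc P$:
\begin{itemize}
\item (A1) holds because $\kappa\le1$ gives $\Omega_Q\setminus G'\subseteq\mc A_\kappa$.
\item (A2) holds for $t\le\frac18$ by feasibility, since $\Delta\ge\frac18$ outside the arcs $S_j$. For $t>\frac18$ it holds because $C_\beta\ge8^\beta$.
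\item (A4) holds because the density ratio on $\Omega_Q$ lies in $[1,(1-3\omega)^{-1}]\subseteq[1,\lambda]$.
\end{itemize}

Suppose that $v_j=\bar v$ whenever $w_j>0$. Then $\eta_Q$ is also $(\alpha,\omega^{-\alpha})$-smooth for every $\alpha>0$. Indeed, a ball centered in $H$ contains both of $x_\pm$ or neither. Its average is therefore exactly $\half+\bar v$ until it reaches $G_0\cup G_1$, and by then the open ball contains $x_\pm$. A ball centered in $G_b\cup G'$ has average $b$ until it reaches $x_+$, and by then the open ball contains $G_b$. An open ball centered at $x_\pm$ always has mass at least $\omega$. So a nonzero deviation occurs only when the open ball has mass at least $\omega$.

All targets used below have this property, except in Step~7. That step is needed only for $\beta=2$, and not even then if $N=n$, because $e^{-c_2\sqrt z}\le C\min\{1,z^{-3/2}\}$ is dominated by the window term. This gives the assertion about smooth targets.

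\textbf{Step 3: Risk and budget constraints.}
For source $P^v$ and a query uniform on $H_j$, let $\tau_j(v)$ be the expected context size, and let $e_j(v)$ be the probability of not predicting $\ind{v_j>0}$. For a query uniform on $G_b$, let $q_b$ be the probability of not predicting $b$.

Each random arc covers all points of its segment with equal probability. Averaged over the targets of Step~2, the excess risk on $G_b\cup G'$ is therefore
\[
\frac12\sum_{b=0}^1\bigl[\omega q_b+\varepsilon(1-q_{1-b})\bigr]=\varepsilon+(\omega-\varepsilon)\frac{q_0+q_1}2\ge\varepsilon.
\]
Averaging the contributions of the arcs $S_j$ in the same way gives, for all admissible $v$ and feasible $w$,
\begin{equation}\label{eq:constraints}
\zeta\ge\sum_j2|v_j|w_je_j(v),\qquad n\ge\sum_jw_j\tau_j(v).
\end{equation}

When $M=1$, we use one more family of targets. Take $w_1=\varepsilon$ and $G'=\emptyset$, and replace both $v_1$ and $\bar v$ by $\frac18$ in the definition of $\eta_Q$. Now $\Delta\ge\frac18$ on $\Omega_Q$, and only $S_1$ can lie outside $\mc A_\kappa$. The other checks of Step~2 are unchanged, so the pair is in $\mc P$. Averaging gives
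\begin{equation}\label{eq:driftcost}
n\ge\varepsilon\,\tau_1(v).
\end{equation}

\textbf{Step 4: Change of measure.}
Let $v,v'$ be admissible and equal outside coordinate $j$, with $v_jv_j'<0$ and $|v_j'|\le|v_j|$. The Bernoulli divergence is $\mathrm{kl}(p,p')=\int_{p'}^p\frac{p-t}{t(1-t)}\,dt$, so
\[
\mathrm{kl}\bigl(\half+\kappa v_j,\half+\kappa v_j'\bigr)\le I:=\frac{2\kappa^2(v_j-v_j')^2}{1-4v_j^2}.
\]
If $v_j'=-v_j$, then $I\le9\kappa^2v_j^2$.

Draw the query uniformly from $H_j$. The query, the corpus features and the seed have the same law under both sources. Given these and the labels already read, the next index is determined, and its label is Bernoulli with the source posterior at that point. Apply the chain rule over the at most $N$ steps. The divergence between the two transcripts is at most $I$ times the expected number, under $P^v$, of labels read in $H_j$. That number is at most $\tau_j(v)$, and also at most $mP_X(H_j)\le m/M$.

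The Bretagnolle--Huber inequality states that $\mu(E)+\nu(E^c)\ge\half e^{-\mathrm{KL}(\mu,\nu)}$ for probability measures $\mu,\nu$ and any event $E$ \citep[Theorem~14.2]{lattimore2020}. It yields
\begin{equation}\label{eq:BH}
e_j(v)+e_j(v')\ge\half\exp\bigl(-I\min\{\tau_j(v),m/M\}\bigr).
\end{equation}

\textbf{Step 5: The window, the drift, and the budget for $\beta\ne2$.}
Take $M=1$, $t\in(0,\frac18]$, $v=\pm t$ and $w=\omega t^\beta$, which is feasible. Average the first inequality of \eqref{eq:constraints} over the two signs and apply \eqref{eq:BH}. Bounding $\tau_1$ by the window, \eqref{eq:driftcost} and \eqref{eq:constraints}, we get
\[
\zeta\ge\frac\omega2\,t^{\beta+1}\exp\Bigl(-9\kappa^2t^2\min\Bigl\{N,\ \frac n\varepsilon,\ \frac n{\omega t^\beta}\Bigr\}\Bigr).
\]
In particular $\zeta>0$. Choose $8t$ to be, in turn,
\[
\min\{1,(\kappa^2N)^{-1/2}\},\qquad \min\{1,\sqrt{\varepsilon/z}\}\ \ (\text{if }\varepsilon>0),\qquad \min\{1,z^{-1/(2-\beta)}\}\ \ (\text{if }\beta<2).
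\]
In each case the exponential factor is at least $e^{-9/\omega}$, which gives the corresponding term. For $\beta>2$, the choice $t=\frac18$ gives $\zeta\ge ce^{-c_2z}$ with $c_2=9\cdot8^{\beta-2}/\omega$.

\textbf{Step 6: The corpus.}
We use Assouad's argument, as in \citet{audibert2007}. Take $M=\lceil m^{1/(2\alpha_P+1)}\rceil$, $t=\frac18\min\{1,M^{-\alpha_P}/\kappa\}$ and $v\in\{\pm t\}^M$. Apply \eqref{eq:constraints} with weights $\omega t^\beta M^{-1}\ind{v_j>0}$, and again with weights $\omega t^\beta M^{-1}\ind{v_j<0}$. Averaging the two inequalities gives
\[
\zeta\ge\omega t^{\beta+1}\frac1M\sum_je_j(v).
\]
Now average over $v$, pairing the vectors that differ only in coordinate $j$. Since $9\kappa^2t^2m/M\le1$, inequality \eqref{eq:BH} gives $\zeta\ge\omega t^{\beta+1}/(4e)$. This is the corpus term, because $M\le2m^{1/(2\alpha_P+1)}$.

\textbf{Step 7: The budget for $\beta=2$.}
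Here we make many margin scales compete for the same budget. Fix $s\in(0,1)$ and put
\[
c_s:=\Bigl(\frac{12s(1+s)^3}{C_\beta(1-e^{-2s})}\Bigr)^{1/2},\qquad M:=\Bigl\lfloor\frac{c_s\sqrt z}{3s}\Bigr\rfloor+1,\qquad
v_j:=\frac{s\omega}{8\sqrt{C_\beta}}\,M^{-\max\{1,\alpha_P\}}e^{-s(j-1)}.
\]
The vector $v$ is admissible, and $C_\beta v_j^2\le\omega/M$.

Fix $j$, and obtain $v'$ by replacing $v_j$ with $-sv_j$. A single weight $v_j^2$ on cell $j$ is feasible for $v$, and a single weight $(sv_j)^2$ is feasible for $v'$. By \eqref{eq:constraints},
\[
e_j(v)+e_j(v')\le\frac\zeta{2v_j^3}+\frac\zeta{2(sv_j)^3}\le\frac\zeta{(sv_j)^3}.
\]
Since $v_j\le s/8$, we have $I\le2(1+s)^3\kappa^2v_j^2$. Put $\ell:=\log\bigl((sv_1)^3/(2\zeta)\bigr)$. Then \eqref{eq:BH} implies
\[
2(1+s)^3\kappa^2v_j^2\,\tau_j(v)\ge\bigl(\ell-3s(j-1)\bigr)_+.
\]
The weights $w_j:=C_\beta(1-e^{-2s})v_j^2$ are feasible for $v$, by summing a geometric series. The budget constraint in \eqref{eq:constraints} now gives
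\[
z\ge\frac{C_\beta(1-e^{-2s})}{2(1+s)^3}\sum_{i=0}^{M-1}(\ell-3si)_+\ge\frac{\min\{\ell_+,3sM\}^2}{c_s^2}.
\]
In the last step we bounded the sum below by $\int_0^M(\ell-3st)_+\,dt\ge\min\{\ell_+,3sM\}^2/(6s)$.

Because $3sM>c_s\sqrt z$, it follows that $\ell\le c_s\sqrt z$. Moreover, $1/v_1$ is at most a constant times a fixed power of $1+\sqrt z$. Hence
\[
\zeta\ge\half(sv_1)^3e^{-c_s\sqrt z}\ge c\,e^{-(c_s+s)\sqrt z}.
\]
As $s\downarrow0$, we have $c_s+s\to\sqrt{6/C_\beta}$. This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:multi} (multiclass ICR)}\label{app:multi}

Let $\delta=\max\{L_P(K/m)^{\alpha_P},K^{-1/2}\}$ and $\xi=\delta/\kappa$. Fix $x\in\mc A_\kappa$ and a label $j^*$ that maximizes $\eta_P^j(x)$. Then $\gamma_Q^{j^*}(x)=0$, so $\gamma_P^j\ge\kappa\gamma_Q^j\ge\kappa\Delta$ at $x$ for all $j\ne j^*$.

For $j\ne j^*$, let $Z_k^j$ be the average of $\half(\ind{Y=j^*}-\ind{Y=j})$ over the $k$ nearest neighbors. The conditional mean of this function is $(\alpha_P,L_P)$-smooth and equals $\gamma_P^j$ at $x$, so Lemma~\ref{lem:conc} applies to $Z_k^j$. We repeat Appendix~\ref{app:point} with $k^\circ=k_0=K$, so that the event $\{T>k_0\}$ is empty.

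Predicting $j$ at checkpoint $k$ implies $Z_k^j\le-b_k$. Inequality \eqref{eq:F} and Step~3 of Appendix~\ref{app:point}, with $\gamma=\gamma_P^j$, give $\PP(\hat f_K(x)=j)\le C(\delta/\gamma_P^j)^{2\theta}$. The expected excess risk at $x$ is therefore
\[
\sum_{j\ne j^*}2\gamma_Q^j\,\PP(\hat f_K(x)=j)\le CJ\xi\min\{1,(\xi/\Delta)^{2\theta-1}\}.
\]

Continuing past checkpoint $k$ implies $Z_k^j<b_k$ for some $j\ne j^*$. So \eqref{eq:late} holds with $\gamma=\min_{j\ne j^*}\gamma_P^j$ and an extra factor $J$, and Step~4 of Appendix~\ref{app:point} gives \eqref{eq:pcost} with the same $A$.

These are the two pointwise bounds integrated in Appendix~\ref{app:upper}, so Theorem~\ref{thm:upper} follows. Appendix~\ref{app:tune} uses only the choice $k=K$ in \eqref{eq:delta}, and applies without change.\qed

\end{document}
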